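# Farkas Certificates from a Non-Interior Predictor–Corrector Algorithm for the Infeasible Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-interior predictor–corrector algorithm of Burke and Xu is well defined for every monotone linear complementarity problem, including those with no feasible point. We determine what it computes on such problems. On every infeasible monotone problem, from every admissible starting point, the numbers $G_k=-q^Tx^k$ eventually grow at least geometrically, and $x^k/G_k$ converges R-linearly to a Farkas certificate. The limit is the analytic center of a bounded face of the polyhedron of certificates. No embedding or nondegeneracy hypothesis is needed, and an example shows that the rate can be merely linear. If the neighborhood is widened at iteration $k$ by an amount of order $1/k^2$, the convergence becomes R-quadratic. For this variant, if in addition $I-M$ is nonsingular and the problem has no self-contained homogeneous block, the limit is a vertex for almost every starting point. The algorithm then identifies an irreducible infeasible subsystem of the constraints.

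## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semidefinite, not necessarily symmetric, and let $q\in\mathbb R^n$. This paper concerns the problem

**LCP$(q,M)$:** Find $x\in\mathbb R^n$ such that
$$x\ge0,\qquad y=Mx+q\ge 0,\qquad x^Ty=0,\tag{1.1}$$

when it is *infeasible*, that is, when the $2n$ inequalities in (1.1) have no common solution. By Farkas' lemma, this happens exactly when
$$\mathcal P=\{b:\ b\ge0,\ M^Tb\le0,\ q^Tb=-1\}$$
is nonempty. A *certificate* $b\in\mathcal P$ proves the infeasibility of the subsystem
$$(Mx+q)_i\ge0\ \text{ for } b_i>0,\qquad x_i\ge0\ \text{ for }(M^Tb)_i<0.\tag{1.2}$$
Gleeson and Ryan [8] showed that the subsystems given by the vertices of $\mathcal P$ are exactly the *irreducible* infeasible ones, those that become feasible when any one inequality is dropped.

Burke and Xu [4] solve (1.1) using the Chen–Harker–Kanzow–Smale function
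$$\Phi_i(x,\mu)=x_i+y_i-\sqrt{(x_i-y_i)^2+4\mu^2},\qquad y=Mx+q.$$
They take Newton steps in $(x,\mu)$ and keep the iterates in the slices
$$\mathcal N(\beta,\mu)=\{x:\ \Phi(x,\mu)\le0,\ \|\Phi(x,\mu)\|\le\beta\mu\}.$$
Their convergence theorems assume a strictly feasible point and a uniform bound on the inverse Jacobians. Their proof that the algorithm is well defined assumes neither. On an infeasible problem it therefore produces an infinite sequence in the neighborhood of a central path that does not exist. What does this sequence do?

One might expect $\mu_k$ to decrease to the infimum of the values for which the slice is nonempty. This is false (Example 4.4). The useful information is in $x^k$ and in $G_k=-q^Tx^k$. We prove the following.

1. On a feasible problem, $G_k$ is bounded. On an infeasible problem it eventually grows at least geometrically, and $x^k/G_k$ converges R-linearly to the analytic center of a bounded face of $\mathcal P$. This holds for the algorithm of [4] without modification.
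2. If $\beta$ is increased at iteration $k$ by a fixed positive multiple of $1/(k+1)^2$, however small, the convergence is R-quadratic on every infeasible monotone problem.
3. For this variant, under a mild condition on $(q,M)$ (Assumption (D) below), the limit is a vertex of $\mathcal P$ for almost every starting point.

The inequality $\Phi\le0$ was introduced in [4] to make the slices bounded. Here the slices are unbounded, and the inequality has a different use: it bounds the scaled Newton step by $-q^Tx$ plus a constant. Short steps then force $-q^Tx$ to be large.

Convergence results for smoothing methods generally assume that a solution exists. Examples are [11] and the polynomial bound of Dai, Diao, Liu and Zhang [7], which assumes Slater's condition. The usual way to treat infeasibility is a homogeneous embedding, given for the monotone LCP by Ye [17] and used in a non-interior method for linear programming by Rojas, Aguilar and Bugarin [14]. The central path of such an embedding leads to a solution of maximal support, whereas the certificates in item 3 have minimal support.

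The work closest in spirit is that of Todd [15]. Under a strict infeasibility hypothesis, he interprets the directions of an infeasible interior point method as an implicit search for a certificate. Operator splitting methods also produce certificates without an embedding [1, 2]. For the primal–dual hybrid gradient method, the normalized iterates converge at the rate $O(1/k)$, and differences of iterates converge linearly under nondegeneracy [1]. Chiche and Gilbert [6] prove that the augmented Lagrangian method finds the smallest feasible shift of a convex quadratic program at a linear rate. Quadratic convergence to infeasible stationary points is known for specially designed SQP methods under regularity and strict complementarity assumptions [3, 5]. Item 2 requires no such assumptions.

Several ideas are borrowed. To leading order, the normalized Newton step turns out to be the reweighted least-norm step of the FOCUSS algorithm of Gorodnitsky and Rao [9]. The product potential in Theorem 4.2 and the instability of non-sparse fixed points come from that setting. Summable relaxations of a line search were used by Li and Fukushima [13]. Pulling back a null set through the iteration is familiar from saddle point avoidance [12], although backtracking requires an additional counting argument here.

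Section 2 describes the slices and the Newton step. Section 3 states the algorithm and bounds its step length. Section 4 contains the convergence results.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is a vector of ones, and $z_\pm=\max\{\pm z,0\}$. Products, quotients and roots of vectors are componentwise, and a scalar added to a vector is added to each component. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless otherwise stated, they and the constants in $O(\cdot)$ depend only on $M$, $q$ and the parameters of the algorithm, and not on $x^0$. We use Hoffman's bound [10]: if the system $Ab\le f$ is consistent, the distance from $x$ to its solution set is at most $C_A\|(Ax-f)_+\|$. It is applied to only finitely many matrices $A$.

## 2 The Neighborhood of an Infeasible Problem

Given $x\in\mathbb R^n$ and $\mu>0$, put $y=Mx+q$, $G=G(x)=-q^Tx$, and
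$$z=x-y,\quad w=\sqrt{z^2+4\mu^2},\quad u=\frac{w+z}2,\quad v=\frac{w-z}2,\quad m=\min\{u,v\},\quad h=-\frac{\Phi(x,\mu)}2 .$$
Let $s_i=1$ if $z_i\ge0$ and $s_i=-1$ otherwise. Then $u,v>0$ and
$$uv=\mu^2e,\quad x=u-h,\quad y=v-h,\quad w=|z|+2m,\quad m=\frac{2\mu^2}{w+|z|}\le\mu e.\tag{2.1}$$

Let $K=\{b\ge0: M^Tb\le0\}$. By monotonicity, $b^TMb=0$ implies $(M+M^T)b=0$. Hence $K$ is also the set of $b\ge0$ with $Mb\ge0$ and $b^TMb=0$, and
$$b^T(Mx+q)+(Mb)^Tx=q^Tb\qquad(b\in\operatorname{span}K,\ x\in\mathbb R^n).\tag{2.2}$$

Fix $\bar\beta>0$ and $\mu_0>0$. The next lemma takes the place of the boundedness result [4, Lemma 2.1].

**Lemma 2.1** *Let $0<\mu\le\mu_0$ and $x\in\mathcal N(\bar\beta,\mu)$.*

*(i) We have $x=z_++O(1)$ and $Mx=z_-+O(1)$. There is $b\in K$ with $\|x-b\|\le C$ such that $(Mb)_i=0$ when $s_i=1$ and $b_i=0$ when $s_i=-1$. In particular, $(M+M^T)x=O(1)$.*

*(ii) $0\le h^Tw\le G+C$.*

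*(iii) If the problem is feasible, then $|G|\le C$. If it is infeasible, then $\mu\ge\underline\mu$ for a constant $\underline\mu>0$.*

**Proof** (i) By (2.1), $x=z_++m-h$ and $y=z_-+m-h$, where $m$ and $h$ are bounded. So $x$ violates the system
$$b_i\ge0,\ (Mb)_i=0\quad(s_i=1),\qquad b_i=0,\ (Mb)_i\ge0\quad(s_i=-1)$$
by $O(1)$. The solutions of this system lie in $K$, and Hoffman's bound applies.

(ii) We have $h\ge0$ and $-G\le x^TMx-G=x^Ty=n\mu^2-h^Tw+\|h\|^2$.

(iii) If there is a feasible point, (2.2) gives $q^Tb\ge0$ on $K$. Then $G\le C$ by (i), and $G\ge-C$ by (ii). If instead $b\in\mathcal P$, then (2.1) and (2.2) give
$$0\le b^Tv+(Mb)^Tu=-1+(b+Mb)^Th\le-1+\|b+Mb\|\,\bar\beta\mu/2.\qquad\square$$

We now describe the Newton step that aims at the smoothing parameter $\nu\mu$, where $0\le\nu\le1$. As a function of $(x_i,y_i,\mu)$, $\Phi_i$ is positively homogeneous with gradient $(2/w_i)(v_i,u_i,-2\mu)$. The full step therefore ends at the solution $\bar x=X_\nu(x,\mu)$ of
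$$\bar y=M\bar x+q,\qquad \bar x/u+\bar y/v=2\nu e.\tag{2.3}$$
This system has a unique solution because $M+\operatorname{diag}(v/u)$ is positive definite. Put $d=\bar x/u-\nu$, $\bar z=\bar x-\bar y$ and $\bar G=G(\bar x)$. Then
$$\bar x=u(\nu+d),\qquad\bar y=v(\nu-d),\qquad\bar z=\nu z+wd.\tag{2.4}$$

**Lemma 2.2** *Let the problem be infeasible, $\underline\mu\le\mu\le\mu_0$, $0\le\nu\le1$ and $x\in\mathbb R^n$.*

*(i) $m_i|d_i|\le C$ and $|d_i|\le Cw_i$ for all $i$, and $\bar G=\mu^2\|d\|^2+O(1)$.*

*(ii) The map $X_\nu(\cdot,\mu)$ is real analytic on $\mathbb R^n$. With $U=\operatorname{diag}(u)$ and $V=\operatorname{diag}(v)$, its Jacobian is*
$$(U^{-1}+V^{-1}M)^{-1}\operatorname{diag}(2d/w)\,(I-M),\tag{2.5}$$
*and has norm at most $C\|u\|$.*

*(iii) If $x\in\mathcal N(\bar\beta,\mu)$, then $\mu^2s^Td=G+O(1)$ and $\mu^2\|d\|\le G+C$.*

**Proof** (i) Let $x'=u(d+\nu s)$ and $y'=-v(d+\nu s)$. Their $i$th components differ from those of $\bar x$ and $\bar y$ by at most $2m_i$, so $y'=Mx'+O(1)$. Let $\tau_i=\pm1$ be a sign of $d_i+\nu s_i$. By Hoffman's bound there is $b$ with $\|x'-b\|\le C$ and $\tau_ib_i\ge0\ge\tau_i(Mb)_i$ for all $i$.

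Monotonicity forces $b_i(Mb)_i=0$ for all $i$, and hence $(M+M^T)b=0$. Thus
$$m_i|d_i+\nu s_i|=\min\{|x_i'|,|y_i'|\}\le C.$$
This gives the first bound, and the second follows from $m_iw_i\ge\mu^2$. Also $\bar x^TM\bar x=(\bar x-b)^TM(\bar x-b)=O(1)$. By (2.4), $\bar G=\bar x^TM\bar x-\bar x^T\bar y=\mu^2\|d\|^2+O(1)$.

(ii) Analyticity is clear from (2.3). Let a dot denote a directional derivative. Then $\dot z=(I-M)\dot x$, $\dot u=u\dot z/w$ and $\dot v=-v\dot z/w$. Differentiating (2.3) gives
$$\dot{\bar x}/u+(M\dot{\bar x})/v=2d\dot z/w,$$
which is (2.5). The two vectors on the left have inner product $\dot{\bar x}^TM\dot{\bar x}/\mu^2\ge0$. Hence $\|\dot{\bar x}/u\|\le\|2d\dot z/w\|\le C\|\dot x\|$.

(iii) Take $b$ from Lemma 2.1(i) and apply (2.2) at $\bar x$. If $s_i=1$, then $b_i=u_i+O(1)$ and $v_i=m_i$. By (i), index $i$ contributes $b_iv_i(\nu-d_i)=-\mu^2d_i+O(1)$ to the left side. If $s_i=-1$, it contributes $(Mb)_iu_i(\nu+d_i)=\mu^2d_i+O(1)$ in the same way. The right side is $-G+O(1)$, which proves the first claim.

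For the second, put $\kappa=1-\nu$. By monotonicity, (2.1) and (2.4),
$$0\le(\bar x-x)^T(\bar y-y)=\mu^2(n\kappa^2-\|d\|^2)+h^T(zd-\kappa w)+\|h\|^2.$$
Since $h\ge0$ and $|z|\le w$, we get $\mu^2\|d\|^2\le C+(h^Tw)\|d\|$. Now apply Lemma 2.1(ii). $\square$

## 3 The Predictor–Corrector Algorithm

We state the algorithm of [4], allowing the width of the neighborhood to depend on the iteration.

**The Algorithm**

**Step 0** (Initialization). Choose $\sigma,\alpha_1,\alpha_2\in(0,1)$, $\mu_0>0$, and numbers $0<\beta_0\le\beta_1\le\cdots$ with a finite limit $\bar\beta$. Choose $x^0\in\mathcal N(\beta_0,\mu_0)$.

**Step 1** (Predictor). Let $\bar x=X_0(x^k,\mu_k)$, and stop if $\bar x$ solves (1.1). If $\|\Phi(\bar x,\mu_k)\|>\beta_k\mu_k$, set $(\hat x^k,\hat\mu_k)=(x^k,\mu_k)$. Otherwise set $(\hat x^k,\hat\mu_k)=(\bar x,\alpha_1^t\mu_k)$, where $t\ge0$ is the least integer with $\|\Phi(\bar x,\alpha_1^{t+1}\mu_k)\|>\beta_k\alpha_1^{t+1}\mu_k$.

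**Step 2** (Corrector). Let $\bar x=X_{1-\sigma}(\hat x^k,\hat\mu_k)$. Let $\lambda_k$ be the largest $\lambda\in\{1,\alpha_2,\alpha_2^2,\dots\}$ such that
$$\big\|\Phi\big((1-\lambda)\hat x^k+\lambda\bar x,\,(1-\sigma\lambda)\hat\mu_k\big)\big\|\le\beta_{k+1}(1-\sigma\lambda)\hat\mu_k.\tag{3.1}$$
Set $x^{k+1}=(1-\lambda_k)\hat x^k+\lambda_k\bar x$ and $\mu_{k+1}=(1-\sigma\lambda_k)\hat\mu_k$, and go to Step 1.

**Remarks** 1. A constant sequence $\beta_k$ gives the algorithm of [4]. For any $\mu_0$, all points near the origin are admissible starting points if $\beta_0$ is large enough.

2. Increasing $\beta_k$ only weakens the test (3.1). The proofs of [4, Theorems 4.2 and 4.3] for feasible problems therefore still apply, provided $\beta_0>2\sqrt n$ and their hypotheses hold for $\bar\beta$.

**Theorem 3.1** *The algorithm is well defined, with $x^k\in\mathcal N(\beta_k,\mu_k)$ and $\hat x^k\in\mathcal N(\beta_k,\hat\mu_k)$. On an infeasible problem it never stops, and $\lambda_k\ge c/(1+|G(\hat x^k)|)$.*

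**Proof** The first assertion is essentially [4, Theorem 3.1]. We repeat the argument to obtain formula (3.2).

In Step 1, (2.4) gives $\bar x\bar y\le0$, so $\Phi(\bar x,\mu')\le2\min\{\bar x,\bar y\}\le0$ for every $\mu'$. If $\bar x$ is not a solution, then $\Phi(\bar x,0)\ne0$, so $t$ exists.

In Step 2, use the notation of Section 2 at $(\hat x^k,\hat\mu_k)$, with $\nu=1-\sigma$. Put $\rho=1-\sigma\lambda\ge\nu$ and $A=\rho w+\lambda zd$. At the trial point in (3.1),
$$z(\lambda)=\rho z+\lambda wd,\qquad x(\lambda)+y(\lambda)=A-2(1-\lambda)h,\qquad w(\lambda)^2=A^2+4\mu^2\lambda^2d^2.$$
Therefore
$$h(\lambda)=(1-\lambda)h+r,\qquad r=\tfrac12\Big(\sqrt{A^2+4\mu^2\lambda^2d^2}-A\Big)\ge0.\tag{3.2}$$
So the inequality $\Phi\le0$ is preserved, and (3.1) holds whenever
$$2\|r\|\le\nu\mu\,(\lambda\beta_0+\beta_{k+1}-\beta_k).\tag{3.3}$$
If $A_i>0$, then $r_i\le\mu^2\lambda^2d_i^2/A_i$. Hence (3.3) holds for all small $\lambda$.

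Now let the problem be infeasible. The last bound and Lemma 2.2(i) give
$$r_i\le C\lambda^2|d_i|\ \text{ if }\lambda|d_i|\le\nu/2,\qquad\quad r_i\le\mu^2\lambda d_i/z_i\ \text{ if }z_id_i>0.\tag{3.4}$$
By the first of these, (3.3) holds for all $\lambda\le c/(1+\|d\|)$. Lemma 2.2(iii) completes the proof. $\square$

## 4 Convergence

Write $G_k=G(x^k)$ and, when $G_k>0$, $a^k=x^k/G_k$. On a feasible problem $G_k$ is bounded, by Lemma 2.1(iii). **For the rest of the paper the problem is infeasible.**

A *move* is an accepted predictor step or a corrector step. It has the form
$$x^+=(1-\lambda)x+\lambda X_\nu(x,\mu),\tag{4.1}$$
with $(\nu,\lambda)=(0,1)$ for a predictor step. Each iteration consists of one or two moves, and every move has $\lambda\ge c/(1+|G|)$. A bar refers to the Newton point of a move, and a superscript $+$ to its end point.

**Theorem 4.1** (Global Linear Convergence) *There are constants $k_0,c,C$, independent of $x^0$, such that for all $k\ge k_0$,*
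$$G_k\ge1,\qquad G_{k+1}\ge(1+c)G_k,\qquad\operatorname{dist}(a^k,\mathcal P)\le C/G_k.$$

**Proof** By Lemma 2.2(i) and (iii), there is a constant $\Gamma\ge1$ such that every move with $G\ge\Gamma$ satisfies
$$cG\le\|d\|\le CG,\qquad 2G\le cG^2\le\bar G\le CG^2.\tag{4.2}$$
For such a move, $G^+-G=\lambda(\bar G-G)\ge\lambda\bar G/2\ge cG$. In particular, the inequality $G\ge\Gamma$ persists once it holds.

A corrector step with $G<\Gamma$ has $|G|\le C$ by Lemma 2.1(ii), so it reduces $\mu$ by a fixed factor. Since $\mu\ge\underline\mu$, the number of such steps is bounded. The last claim follows from Lemma 2.1(i), the equation $q^Ta^k=-1$ and Hoffman's bound. $\square$

For a move with $G\ge\Gamma$, put $a=x/G$, $\zeta=z/G$, $\bar\zeta=\bar z/\bar G$ and $\theta=\lambda\bar G/G^+$. Since $z$ and $G$ are affine in $x$,
$$\zeta^+=(1-\theta)\zeta+\theta\bar\zeta,\qquad\frac1{G^+}=\frac{1-\theta}G+\frac\theta{\bar G}.\tag{4.3}$$
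By (4.2) and the bound $\lambda G\ge c$,
$$c\le\theta\le1,\qquad1-\theta\le C/(\lambda G).\tag{4.4}$$

The *analytic center* of a bounded face of $\mathcal P$ is the point of the face that maximizes the product of those slacks $b_i$ and $-(M^Tb)_i$ that do not vanish identically on it.

**Theorem 4.2** (The Limit) *The sequence $\{a^k\}$ converges R-linearly to the analytic center $a^*$ of a bounded face of $\mathcal P$.*

**Proof** We consider only moves with $G\ge\Gamma$.

*Part 1: small components.* Let $\omega_i=(|z_i|+1)/G$. By (2.4) and Lemma 2.2(i), $|\bar z_i|+1\le C(|z_i|+1)^2$. So (4.2) and (4.3) give a constant $C_1$ with
$$\omega_i^+\le(1-\theta)\omega_i+C_1\theta\omega_i^2,$$
and the same inequality holds for $1/G$ in place of $\omega_i$. If $\omega_i\le1/(2C_1)$ at some move, then $\omega_i^+\le(1-\theta/2)\omega_i$ from then on.

Let $B$ be the set of indices for which this never happens. Let $\varepsilon$ be the largest of the numbers $1/G$ and $\omega_i$, $i\notin B$. For all sufficiently late moves,
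$$|\zeta_i|\ge c\quad(i\in B),\qquad\varepsilon^+\le(1-\theta)\varepsilon+C_1\theta\varepsilon^2\le(1-c)\varepsilon.\tag{4.5}$$

*Part 2: large components.* Let $p=\mu^2sd/G$. By Lemma 2.2 and (4.2),
$$e^Tp=1+O(1/G),\qquad c\le\|p\|\le C,\qquad p_i=O(\varepsilon)\ \ (i\notin B),\qquad\mu^2\bar G=G^2\|p\|^2+O(1).$$
In particular $B\ne\emptyset$. Since $w=|z|+2m$ and $md=O(1)$, (2.4) gives $\bar z_i=z_i(Gp_i/\mu^2+\nu)+O(1)$. Hence the vector $g\in\mathbb R^B$ with $g_i=\bar\zeta_i/\zeta_i$ satisfies
$$g_i=p_i/\|p\|^2+O(1/G).$$
Both $e^Tg$ and $\|g\|^2$ are therefore equal to $\|p\|^{-2}+O(\varepsilon)$. It follows that $e^T(g-e)=-\|g-e\|^2+O(\varepsilon)$. Using (4.3) and $t\le\exp(t-1)$, we obtain
$$\prod_{i\in B}\Big(\frac{\zeta_i^+}{\zeta_i}\Big)^2=\prod_{i\in B}\big(1+\theta(g_i-1)\big)^2\le\exp\big(-\theta\|g-e\|^2+O(\varepsilon)\big).$$
By (4.5), the values of $\varepsilon$ are summable and each $|\zeta_i|$, $i\in B$, is bounded away from zero. Consequently $\zeta$ is bounded and $g\to e$. This implies
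$$\mu^2\bar G/G^2\to1/|B|,\qquad p_i\to1/|B|\quad(i\in B).\tag{4.6}$$
It also implies that each $\zeta_i$, $i\in B$, eventually has constant sign. Split $B$ into $B_+$ and $B_-$ accordingly.

*Part 3: the cluster points.* By Lemma 2.1(i), $a=\zeta_++O(1/G)$ and $Ma=\zeta_-+O(1/G)$. So $a$ is bounded. Let $a^*$ be a cluster point. Then $a^*\in\mathcal P$, the support of $a^*$ is $B_+$, and the support of $Ma^*=-M^Ta^*$ is $B_-$. Thus $a^*$ lies in the relative interior of the face $\mathcal F=\mathcal P\cap\mathcal A$, whose affine hull is
$$\mathcal A=\{b:\ b_i=0\ (i\notin B_+),\ \ (M^Tb)_i=0\ (i\notin B_-),\ \ q^Tb=-1\}.$$

Put $\zeta^*=a^*-Ma^*$. Define a linear map $\ell:\mathbb R^n\to\mathbb R^B$ and vectors $\xi,\bar\xi\in\mathbb R^B$ by
$$\ell_i(b)=\frac{(b-Mb)_i}{\zeta^*_i},\qquad\zeta_i=\zeta_i^*(1+\xi_i),\qquad\bar\zeta_i=\zeta_i^*(1+\bar\xi_i).$$
The map $\ell$ is nonnegative on $\mathcal F$, where its components are the slacks divided by their values at $a^*$. It is injective on $\operatorname{span}\mathcal F$.

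Suppose that $1+\xi>0$, as is true for all late moves. For $b\in\operatorname{span}\mathcal F$, identity (2.2) at $\bar x$ reads
$$-q^Tb=\sum_{i\in B}\ell_i(b)\,|\zeta_i^*|\,m_i(s_id_i-\nu).$$
Substituting $d=(\bar z-\nu z)/w$ and the formula for $m$ in (2.1) gives the exact identity
$$-q^Tb=\frac{\mu^2\bar G}{G^2}\,\ell(b)^T\Psi,\tag{4.7}$$
where
$$\Psi_i=\frac{2(1+\bar\xi_i)}{W_i(W_i+1+\xi_i)}-\frac{2\nu}{W_i}\frac G{\bar G},\qquad W_i=\sqrt{(1+\xi_i)^2+\frac{4\mu^2}{(G\zeta_i^*)^2}}.$$

Along a subsequence with $a\to a^*$ we have $\xi\to0$. Since $g\to e$, also $\bar\xi\to0$, and so $\Psi\to e$. By (4.6) and (4.7),
$$e^T\ell(b)=|B|\qquad\text{for all }b\in\mathcal F.\tag{4.8}$$
Hence $\mathcal F$ is bounded. By the arithmetic–geometric mean inequality, $\prod_i\ell_i(b)\le1$ on $\mathcal F$, with equality only at $a^*$. So $a^*$ is the analytic center of $\mathcal F$. Since $\mathcal F$ does not depend on the cluster point, $a\to a^*$.

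*Part 4: the rate.* Let $\mathcal L=\mathcal A-a^*$, and let $\Pi$ be the orthogonal projector of $\mathbb R^B$ onto $\ell(\mathcal L)$. By (4.7) and (4.8), $\Pi\Psi=0$ and $\Pi e=0$. Regard $\Psi$ as a function of
$$\chi=(\xi,\ \bar\xi,\ 1/G,\ G/\bar G).$$
Its Taylor expansion at the origin is $\Psi=(1-2\nu G/\bar G)e+\bar\xi-2\xi+R(\chi)$. Here $R(0)=0$, $\nabla R(0)=0$, and the second derivatives of $R$ are bounded near $0$, uniformly in $\mu$ and $\nu$. Applying $\Pi$ and using (4.3), we find
$$\Pi\xi^+=(1+\theta)\Pi\xi-\theta\,\Pi R(\chi).\tag{4.9}$$

By Lemma 2.1(i), $a$ satisfies the equations defining $\mathcal A$ up to $O(\varepsilon)$. So $a-a^*=b+O(\varepsilon)$ and $\xi=\ell(b)+O(\varepsilon)$ for some $b\in\mathcal L$. This gives
$$\|a-a^*\|+\|\xi\|\le C(\|\Pi\xi\|+\varepsilon).$$
The same holds at $x^+$. With (4.2)–(4.5) we get $\|\chi\|\le C(\|\Pi\xi\|+\|\Pi\xi^+\|+\varepsilon)$. Since $\chi\to0$, (4.9) yields
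$$\|\Pi\xi^+\|\ge(1+c)\|\Pi\xi\|-o(1)\big(\|\Pi\xi\|+\|\Pi\xi^+\|+\varepsilon\big).$$
If $\|\Pi\xi\|\ge\varepsilon$ at a sufficiently late move, then $\|\Pi\xi^+\|\ge\|\Pi\xi\|\ge\varepsilon^+$. By induction $\|\Pi\xi\|$ would never decrease again, contradicting $\xi\to0$. Therefore
$$\|a-a^*\|+\|\chi\|\le C\varepsilon\tag{4.10}$$
for all late moves, and (4.5) gives the rate. $\square$

**Remark** For all large $k$, Theorem 4.2 gives $B_+=\{i:x_i^k\ge G_k/k\}$ and $B_-=\{i:y_i^k\ge G_k/k\}$, and the orthogonal projection of $a^k$ onto $\mathcal A$ lies in $\mathcal P$. A rounding step like that of Ye [16] thus produces an exact certificate after finitely many iterations.

For a faster rate we leave a little room in the line search.

**Assumption (C):** There is $\gamma_0>0$ such that $\beta_{k+1}-\beta_k\ge\gamma_0/(k+1)^2$ for all $k$.

**Theorem 4.3** (Quadratic Convergence) *Suppose that Assumption (C) holds. For every starting point there is $\gamma\in(0,1)$ such that*
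$$\|a^k-a^*\|+1/G_k\le\gamma^{2^k}\qquad\text{for all large }k.$$

**Proof** Consider the corrector step of a late iteration $k$. For $i\in B$ we have $z_id_i>0$ by (4.6), and $d_i/z_i\le Cw_i/|z_i|\le C$. For $i\notin B$ we have $|d_i|\le CG\varepsilon$. The two bounds in (3.4) therefore give $\|r\|\le C\lambda$ whenever $\lambda\le c/(G\varepsilon)$. If also $\lambda\le c/k^2$, then (3.3) holds by Assumption (C).

Since $G\varepsilon\ge1$, it follows that $\lambda_k\ge c/(k^2G\varepsilon)$. By (4.4),
$$1-\theta\le Ck^2\varepsilon.\tag{4.11}$$
This also holds for predictor steps, where $\theta=1$.

Let $\varepsilon_k$ be the value of $\varepsilon$ at $x^k$. By (4.5) and (4.11), $\varepsilon_{k+1}\le C_2k^2\varepsilon_k^2$ for large $k$. The numbers $\eta_k=4C_2k^2\varepsilon_k$ thus satisfy $\eta_{k+1}\le\eta_k^2$, and they tend to zero by (4.5). The result follows from (4.10). $\square$

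Assumption (C) cannot be omitted from this theorem.

**Example 4.4** Let $M=\operatorname{diag}(0,1)$ and $q=(-1,0)^T$, so that $\mathcal P=\{(1,0)^T\}$. Take
$$\beta_k\equiv4,\qquad\sigma=1/2,\qquad\alpha_2=0.97,\qquad\mu_0=0.55,\qquad x^0=(5,\,0.45)^T.$$
At any point, $h=(1+v_1,\ \mu-x_2)^T$ and $d=(\nu+1/v_1,\ 0)^T$. Initially $v_1=0.05$ and $h_2=0.1$.

Every predictor step is rejected, because the predictor point has $\|h\|>\sqrt{1+\mu^2}>2\mu$. Along a corrector step, $h_2(\lambda)=(1-\lambda)h_2$, while $z_1(\lambda)$ increases and $v_1(\lambda)$ decreases. So $v_1\le0.05$, $h_2\le0.1$ and $0.5<\mu\le0.55$ throughout. Put
$$f(\lambda)=(2-\lambda)\mu-\sqrt{1+h_2(\lambda)^2}.$$
Then $-0.55\le f'\le-0.49$ on $[0,1]$. An accepted $\lambda$ has $f(\lambda)>0$, and a rejected one has $f(\lambda)<v_1(\lambda)$.

We claim that $f(0)\le2v_1$ at every iteration. This holds initially. If it holds at iteration $k$, then $\lambda=\lambda_k\le4.1v_1\le0.205$ and $\lambda d_1\le4.21$. Since $u_1$ is 1-Lipschitz in $z_1$ and $w_1\le2u_1$,
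$$u_1(\lambda)\le\rho u_1+\lambda w_1d_1\le10u_1,\qquad v_1(\lambda)=\rho^2\mu^2/u_1(\lambda)\ge0.08v_1.$$
Hence $\lambda\le52v_1(\lambda)$. The step $\lambda/\alpha_2$ was rejected, so
$$f(\lambda)\le v_1(\lambda)+0.55(1/\alpha_2-1)\lambda\le2v_1(\lambda),$$
which is the claim at iteration $k+1$.

Consequently $G_k=x_1^k\le6.05\cdot10^k$, while $x_2^k\ge0.4$. So $\|a^k-a^*\|\ge0.06\cdot10^{-k}$, and the convergence is only linear. Moreover, $\sum\lambda_k<\infty$ because $\mu_k>1/2$, so $h_2$ has a positive limit. Hence $\lim\mu_k>1/2$, although $\mathcal N(4,\mu)\ne\emptyset$ for every $\mu>1/2$. $\square$

Equation (4.9) says that the center of a face of positive dimension repels the iterates within that face. To conclude that such limits are exceptional, we need the maps (4.1) not to collapse volume.

**Assumption (D):** The matrix $I-M$ is nonsingular, and there is no nonempty index set $Z$ such that $q_i=0$ and $M_{ij}=0$ for all $i\in Z$, $j\notin Z$.

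The first condition holds for every skew-symmetric $M$, and so for linear programs. In general it can be arranged by multiplying $(q,M)$ by a positive scalar. The second excludes a self-contained homogeneous block. It holds if $M$ is irreducible or if $q$ has no zero component.

**Theorem 4.5** (Irreducible Subsystems) *Fix the parameters of the algorithm, and suppose that Assumptions (C) and (D) hold. For all $x^0\in\mathcal N(\beta_0,\mu_0)$ outside a set of Lebesgue measure zero, $a^*$ is a vertex of $\mathcal P$. For these starting points, the subsystem (1.2) defined by $a^*$ is irreducible.*

**Proof** Call $(\mu,\nu,\lambda)$ the *label* of the move (4.1). Only countably many labels can occur.

*Part 1: for each label, preimages of null sets under (4.1) are null.* The map is analytic on $\mathbb R^n$. It suffices to show that its Jacobian determinant is not identically zero, for then the map is a local diffeomorphism outside a closed null set.

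Since $I-M$ is nonsingular, we may choose $x$ so that $z=-te$ and let $t\to\infty$. Then $u\to0$, so the matrix (2.5) tends to zero. This settles the case $\lambda<1$.

For $\lambda=1$, let $Z$ be the set of $i$ for which $d_i$ vanishes identically. By (2.5) and analyticity, it suffices to show that $Z=\emptyset$. On the ray just considered $m=u$, so $\bar x$ and $\bar y$ are bounded by Lemma 2.2(i), and $d=\nu-\bar y/v\to\nu e$. Thus $Z=\emptyset$ if $\nu>0$.

If $\nu=0$, then $\bar x_Z$ and $\bar y_Z$ vanish identically, and (2.5) has rank $n-|Z|$ somewhere. So $(Mx+q)_Z$ vanishes on a nonempty open part of the subspace $\{x:x_Z=0\}$, and hence on all of it. Assumption (D) gives $Z=\emptyset$.

*Part 2: comparing two moves.* Fix a bounded face $\mathcal F$ of positive dimension, with center $a^*$. The objects $B_\pm,\ell,\mathcal L,\Pi$ in the proof of Theorem 4.2 are determined by $\mathcal F$. Call a move *$\delta$-close* if
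$$G\ge\Gamma\qquad\text{and}\qquad\|a-a^*\|+\|\chi\|+(1-\theta)\le\delta.$$
For small $\delta$, identity (4.9) holds for such a move, and we write it as
$$\Pi\xi^+=2\Pi\xi+E,\qquad E=-(1-\theta)\Pi\xi-\theta\,\Pi R(\chi).\tag{4.12}$$

Take two $\delta$-close moves with the same label, starting from $x$ and $x'$. Let $\Delta=\|x-x'\|/\max\{G,G'\}$, and define $\Delta^+$ in the same way from their end points. We claim that
$$\Delta^+\le C_3\Delta,\qquad\|E-E'\|\le C_3\delta\Delta.\tag{4.13}$$

Assume $G\ge G'$. Since $\|x\|,\|x'\|\le CG$, Lemma 2.2(ii) on the segment from $x$ to $x'$ gives $\|\bar x-\bar x'\|\le CG^2\Delta\le C\bar G\Delta$. The end points therefore differ by at most $C((1-\lambda)G+\lambda\bar G)\Delta=CG^+\Delta$. This is the first inequality.

The second is immediate if $\Delta\ge1/(2\|q\|)$, because $E$ and $E'$ are $O(\delta)$. Otherwise $G'\ge G/2$. By (4.2), the ratios $G'/G$ and $\bar G'/\bar G$ and their reciprocals are then $1+O(\Delta)$. It follows that $\|\chi-\chi'\|+|\theta-\theta'|\le C\Delta$. As a function of $(\chi,1-\theta)$, $E$ has derivative $O(\delta)$ within distance $\delta$ of the origin. This proves (4.13).

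*Part 3: counting.* Number the moves of a run $0,1,2,\dots$, and put $\delta_i=\exp(-i^3)$. Fix an integer $j$ and a list of $j$ labels. Let $\Omega$ be the set of starting points with $\|x^0\|\le j$ whose runs begin with these labels and whose $i$th move is $\delta_i$-close for every $i\ge j$.

Move $i$ belongs to an iteration $k\ge(i-1)/2$. By (4.10), (4.11) and the doubly exponential decay of $\varepsilon_k$, every starting point with limit $a^*$ lies in such a set for all large $j$. There are finitely many faces and countably many lists. So it suffices to show that $\Omega$ is null when $j$ exceeds a constant.

Let $\Omega'$ be the image of $\Omega$ under the first $j$ moves. It is bounded, and it is Lebesgue measurable as a continuous image of a Borel set. Fix $b\in\mathcal L\setminus\{0\}$. Consider two runs from $\Omega$ whose points $x,x'\in\Omega'$ differ by a multiple of $b$, and whose labels agree for all moves before move $l>j$. Below, subscripts denote move numbers.

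Since $q^Tb=0$, we have $G(x)=G(x')$ and $\xi_j-\xi_j'=\ell(x-x')/G(x)\in\ell(\mathcal L)$. Hence $\|\Pi(\xi_j-\xi'_j)\|\ge c\Delta_j$. On the other hand, (4.12) gives
$$\Pi\xi_j=2^{j-l}\,\Pi\xi_l-\sum_{i=j}^{l-1}2^{j-i-1}E_i$$
for each run. Subtracting and using (4.13), we obtain
$$c\Delta_j\le2\delta_l+\Delta_j\sum_{i\ge j}C_3^{\,i-j+1}\delta_i.$$
For $j$ larger than a constant, the sum is at most $c/2$. Then $\|x-x'\|=O(\delta_l)$, where from now on the constants may depend on $j$.

It remains to count the label sequences. By (2.4) and Lemma 2.2(i), $\|x^+\|\le C(1+\|x\|)^2$. So $\log(2+|G|)=O(2^i)$ at move $i$ of any run from $\Omega$. By Theorem 3.1, a corrector step at that move has $O(2^i)$ possible lengths. A predictor step has $O(1)$ possible reductions of $\mu$, because $\mu\ge\underline\mu$. Hence at most $\exp(O(l^2))$ label sequences of length $l$ occur.

The intersection of $\Omega'$ with any line parallel to $b$ is therefore covered by $\exp(O(l^2))$ sets of diameter $O(\exp(-l^3))$. Letting $l\to\infty$ shows that it has length zero. By Fubini's theorem $\Omega'$ is null, and by Part 1 so is $\Omega$. The last assertion is the theorem of Gleeson and Ryan. $\square$

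**Remarks** 1. The exceptional set can be nonempty. For $M=0$, $q=-e$, $x^0=0$ and $n\ge2$, symmetry gives $a^*=e/n$, the center of the simplex $\mathcal P$.

2. The counting argument uses the fast convergence of Theorem 4.3. We do not know whether Theorem 4.5 also holds when $\beta_k$ is constant.
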